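\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage,url}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the Optimal Tradeoff for Testing Closeness\\ With Unequal Sized Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of deciding whether two unknown distributions $p,q$ on $n$ elements are equal or satisfy $\|p-q\|_1\ge\eps$, given $m_1$ draws from $p$ and fewer draws from $q$. Bhattacharya and Valiant showed that $\Theta(\max\{\frac{n}{\sqrt{m_1}\eps^2},\frac{\sqrt n}{\eps^2}\})$ draws from $q$ are necessary and sufficient, provided $m_1\ge n^{2/3}/\eps^{4/3}$ and $\eps>n^{-1/12}$. We give a self-contained proof of their theorem, including its robustness guarantee, with one short lemma for each direction. For the upper bound, we show that the variance of their core statistic is controlled by its own mean. Thresholding this one statistic is therefore optimal, with no partition of the domain, flattening, or norm estimation. For the lower bound, one pointwise comparison of two Poisson laws gives both terms of the tradeoff. Neither argument needs a lower bound on $\eps$.
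\end{abstract}

\section{Introduction}

Deciding whether two datasets come from the same source is a basic task in statistics. When the number of possible outcomes exceeds the number of observations, the empirical distributions say little, and the evidence lies in the few outcomes that are seen repeatedly. Often the two datasets also differ greatly in size, as when a small new sample is compared with a large archive. One then wants to know how far a surplus of data on one side can compensate for a shortage on the other.

Bhattacharya and Valiant~\cite{BV} answered this question. Informally, for distributions on $n$ elements at constant distance, samples of sizes $m_1\ge m_2$ suffice exactly when $m_1m_2^2\gtrsim n^2$ and $m_2^2\gtrsim n$. In this work we prove their theorem from first principles. The only tools are basic properties of the Poisson distribution and textbook inequalities (Markov, Chebyshev, Cauchy--Schwarz and Pinsker). The proof also shows that the single statistic used in the experiments of~\cite{BV} gives an optimal test, without the safeguards that surround it in their formal algorithms.

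\subsection{Related Work}

When one distribution is known to be uniform, the sample complexity is $\Theta(\sqrt n/\eps^2)$, a bound that goes back to Paninski~\cite{Pan}. The problem with two unknown distributions and equal sample sizes was posed by Batu et al.~\cite{BFRSW}. Following a lower bound of P.~Valiant~\cite{Val}, Chan et al.~\cite{CDVV} showed that its sample complexity is $\Theta(\max\{n^{2/3}/\eps^{4/3},\sqrt n/\eps^2\})$; see~\cite{DGKPP,CS} for a different tester in this setting. Acharya et al.~\cite{AJOS} studied unequal sample sizes, and~\cite{BV} closed the polynomial gap between their bounds.

The tester of~\cite{BV} splits the domain into three classes and applies up to five checks. Its analysis treats two parameter regimes and uses moments of high order. The simplest proof of the upper bound that we know is due to Diakonikolas and Kane~\cite[Proposition 2.11]{DK}, who also removed the condition $\eps>n^{-1/12}$. It has three components. A preliminary sample is used to ``flatten'' the distributions by subdividing frequent elements. The $\ell_2$ norms of the flattened distributions are then estimated and compared, using earlier collision estimators. Finally, the $\ell_2$ tester of~\cite{CDVV} is invoked, whose analysis uses Poisson moments up to order four. Lemma~\ref{lem:moments} below replaces all three components, and yields the robustness guarantee as well.

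Our upper bound is closest in spirit to the equal-sample analysis of~\cite{CDVV}. The statistic is that of~\cite{BV}. Conditioning on the total count of an element, and the resulting lower bound on the mean, come from~\cite{CDVV,BV} and are reproved here. Charging excess variance to the signal is also a known idea: it is used in~\cite{CDVV} for equal samples, and together with flattening in~\cite{DGKPP} and by Kumar, Pote and Scarlett~\cite{KPS}. What we add is the observation that a one-line identity, equation~\eqref{eq:score}, does this for every ratio of sample sizes, with no preprocessing.

The lower bound of~\cite{BV} rests on the moment-matching theorem of~\cite{Val}. Diakonikolas et al.~\cite[Appendix C]{DGKPP} instead bound a divergence directly, following the method of~\cite{DK}. Both proofs import the term $\sqrt n/\eps^2$ from uniformity testing. We claim no novelty for our hard instance. Hiding light elements among heavy ones goes back to~\cite{BFRSW,Val}. Choosing the heavy elements independently, and bounding the resulting mixture from below by its heavy part, is the approach of~\cite{DK}. The closest construction is that of~\cite{KPS}, which adapts~\cite{GHP} and uses Paninski's balanced perturbations so that a lone sample in a block is uninformative. Our simplification is in the calculation. We choose the heavy weight so that the heavy-to-light likelihood ratio is exactly $w^{|x|}/e$, where $|x|$ is the number of samples in the block. What remains is the classical second moment computation for uniformity testing~\cite{IS,Pan}, and the regimes $m_1\le n$ and $m_1>n$ need no separate treatment.

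\subsection{Our results}

Throughout, $p$ and $q$ are distributions on $[n]$, with $n\ge4$, and $0<\eps\le1$. (Larger $\eps$ is discussed at the end of Appendix~\ref{app:lb}.) Given $m_1$, put
\[
k=\min\{m_1,n\},\qquad
m=\frac{n}{\sqrt k\,\eps^2}=\max\left\{\frac{n}{\sqrt{m_1}\,\eps^2},\ \frac{\sqrt n}{\eps^2}\right\}.
\]

\begin{theorem}\label{thm:main}
Suppose that $m_1\ge\max\{n^{2/3}/\eps^{4/3},\sqrt n/\eps^2\}$, or equivalently that $m_1\ge m$.
\begin{enumerate}
\item[(i)] There is a test that runs in time $O(m_1)$, uses $O(m_1)$ draws from $p$ and $m_2=O(m)$ draws from $q$, and decides between
\[
\|p-q\|_1\le\frac1{16m}\qquad\text{and}\qquad\|p-q\|_1\ge\eps
\]
with success probability at least $2/3$. If $\eps\ge n^{-1/4}$, then $\frac1{16m}$ may be increased to $\frac1{16\sqrt k}$.
\item[(ii)] Fix $\gamma>0$. Every test that uses $O(m_1)$ draws from $p$, and decides between $p=q$ and $\|p-q\|_1\ge\eps$ with success probability at least $\frac12+\gamma$, needs $\Omega(m)$ draws from $q$.
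\end{enumerate}
\end{theorem}

This contains Theorem~1 of~\cite{BV}. For $\eps\ge n^{-1/4}$, and so in particular for $\eps>n^{-1/12}$, our hypothesis is just $m_1\ge n^{2/3}/\eps^{4/3}$, and $\frac1{16m}$ is their robustness parameter $O(1/m_2)$. The last sentence of (i) also gives the stronger robustness $O(\max\{1/\sqrt{m_1},\eps/\sqrt n\})$, which a footnote of~\cite{BV} announces for an extension of their algorithm.

\subsection{Outline}

Section~\ref{sec:alg} states the algorithm and explains why it works. Appendix~\ref{app:moments} bounds the mean and variance of its statistic, Appendix~\ref{app:ub} deduces part (i), and Appendix~\ref{app:lb} proves part (ii). Both parts use the standard fact that in a sample of size $\Pois(s)$ from $p$, the counts of the elements $i\in[n]$ are independent $\Pois(sp_i)$ variables. The conversion to fixed sample sizes is included in each proof.

\section{An Algorithm for $\ell_1$ Testing}\label{sec:alg}

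If $m_1$ exceeds $\max\{n,m\}$, we lower it to that value, which changes neither $k$ nor $m$. For the upper bound we may therefore assume that
\begin{equation}\label{eq:range}
m\le m_1\le\max\{n,m\}.
\end{equation}

\begin{algorithm}[H]
\caption{Closeness Testing With a Single Statistic}\label{alg}
Let $C\ge10^4$ be a constant, and set $s=Cm_1$, $t=Cm$, $\alpha=t/s$ and $\tau=\dfrac{Cn}{8\eps^2m_1}$.
\begin{enumerate}
\item Take $\Pois(s)$ draws from $p$ and $\Pois(t)$ draws from $q$, but stop and REJECT if this would require more than $2s$ or $2t$ draws, respectively. Let $X_i$ and $Y_i$ be the counts of element $i$ in the two samples.
\item Compute $Z=\sum_iZ_i$, where $Z_i=0$ if $X_i+Y_i=0$, and otherwise
\[
Z_i=\frac{(Y_i-\alpha X_i)^2-(Y_i+\alpha^2X_i)}{X_i+Y_i}.
\]
\item ACCEPT if $Z\le\tau$, and REJECT if $Z>\tau$.
\end{enumerate}
\end{algorithm}

To interpret $Z$, give each draw from $q$ the \emph{score} $1$ and each draw from $p$ the score $-\alpha$. The numerator of $Z_i$ is the sum of the products of scores over all ordered pairs of distinct draws equal to $i$. The expected score of such a draw is zero if $p_i=q_i$. Otherwise these draws share a bias, and the products are positive on average.

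The difficulty met in~\cite{BV} is that the variance of $Z$ can be large when $q$ puts mass where $p$ has little. However, every score $\xi\in\{1,-\alpha\}$ satisfies
\begin{equation}\label{eq:score}
\xi^2=\alpha+(1-\alpha)\xi .
\end{equation}
So the second moment of a score exceeds its null value $\alpha$ by at most the size of its bias. Any extra variance therefore comes with extra mean, and does no harm.

\begin{proposition}\label{prop:ub}
Assume~\eqref{eq:range}, and let $u=n/(\eps^2m_1)$. Algorithm~\ref{alg} runs in time $O(m_1)$. With probability at least $2/3$, it accepts if $\|p-q\|_1\le u/(16m)$ and rejects if $\|p-q\|_1\ge\eps$.
\end{proposition}

This gives Theorem~\ref{thm:main}(i). Indeed, $n$ and $m$ are both at most $n/\eps^2$, so~\eqref{eq:range} implies $u\ge1$. If $\eps\ge n^{-1/4}$, then $\sqrt n/\eps^2\le n$, so~\eqref{eq:range} forces $m_1=k$, and hence $u/m=1/\sqrt k$.

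\appendix

\section{Expectation and Variance Bounds}\label{app:moments}

In this section $s\ge t>0$ are arbitrary, $\alpha=t/s$, and $Z$ is computed from independent counts $X_i\sim\Pois(sp_i)$ and $Y_i\sim\Pois(tq_i)$.

\begin{lemma}\label{lem:moments}
For all distributions $p$ and $q$ on $[n]$,
\[
\frac{t^2\|p-q\|_1^2}{2n+s+t}\le\E[Z]\le t\|p-q\|_1
\qquad\text{and}\qquad
\Var[Z]\le11\,\E[Z]+4\alpha^2\min\{n,s+t\}.
\]
\end{lemma}

\begin{proof}
Fix $i$ and let $\lambda=sp_i+tq_i$. We may assume $\lambda>0$, as otherwise $Z_i=0$. Put $N=X_i+Y_i\sim\Pois(\lambda)$ and $D=\max\{N-1,0\}$. Then
\begin{equation}\label{eq:D}
\E[D]=\lambda-1+e^{-\lambda}\ge\frac{\lambda^2}{2+\lambda},
\qquad
\Var[D]\le\min\{\lambda,\lambda^2\}\le3\,\E[D].
\end{equation}
The first inequality is a rearrangement of $\tanh(\lambda/2)\le\lambda/2$. The second holds because $D$ is a $1$-Lipschitz function of $N$ and $D^2\le N(N-1)$. The third follows from the first.

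Given $N\ge1$, list the draws equal to $i$ in random order. Their scores $\xi_1,\dots,\xi_N$ are independent, each equal to $1$ with probability $tq_i/\lambda$ and to $-\alpha$ otherwise. Their mean is $\mu=t(q_i-p_i)/\lambda\in[-1,1]$. Their variance $v$ is at most $1$, and by~\eqref{eq:score} it is also at most $\alpha+|\mu|$, so $v^2\le2\alpha^2+2\mu^2$. Writing $\xi_a=\mu+\eta_a$ (Hoeffding's decomposition~\cite{Hoe}) gives
\[
Z_i=\frac1N\sum_{a\ne b}\xi_a\xi_b
=D\mu^2+\frac{2D\mu}{N}\sum_a\eta_a+\frac2N\sum_{a<b}\eta_a\eta_b .
\]
The variables $\eta_a$ and $\eta_a\eta_b$ have mean zero and are pairwise uncorrelated. Hence
\[
\E[Z_i\mid N]=D\mu^2,
\qquad
\Var[Z_i\mid N]=\frac DN\left(4D\mu^2v+2v^2\right)\le8D\mu^2+4\alpha^2 .
\]
When $N=0$ we have $Z_i=D=0$. Thus $\E[Z_i]=\mu^2\E[D]$, and~\eqref{eq:D} together with $\E[D]\le\lambda$ gives
\[
\frac{t^2(p_i-q_i)^2}{2+sp_i+tq_i}\le\E[Z_i]\le|\mu|\lambda=t|p_i-q_i| .
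\]
By the law of total variance and~\eqref{eq:D},
\[
\Var[Z_i]\le\mu^4\Var[D]+8\mu^2\E[D]+4\alpha^2\Pr[N\ge1]
\le11\,\E[Z_i]+4\alpha^2\min\{1,sp_i+tq_i\}.
\]
Now sum the last two displays over $i$, using Cauchy--Schwarz for the lower bound on the mean and the independence of the $Z_i$ for the variance.
\end{proof}

\section{Proof of Proposition~\ref{prop:ub}}\label{app:ub}

By Chebyshev's inequality, Step~1 stops early with probability at most $1/s+1/t\le2/C$. We analyze the test without this cutoff and add $2/C$ to its error probability.

Recall that $u\ge1$ and $\tau=Cu/8$. Since $k\cdot\max\{n,m_1\}=nm_1$, the definition of $m$ gives
\[
\frac{m^2\eps^2}{\max\{n,m_1\}}=u=\alpha\sqrt k .
\]
Also $2n+s+t\le4C\max\{n,m_1\}$ and $\min\{n,s+t\}\le2Ck$. Lemma~\ref{lem:moments} therefore shows that
\[
\E[Z]\ge2\tau\ \text{ if }\ \|p-q\|_1\ge\eps,
\qquad
\E[Z]\le\frac\tau2\ \text{ if }\ \|p-q\|_1\le\frac u{16m},
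\]
and that $\Var[Z]\le11\,\E[Z]+8Cu^2$. In either case, an error requires $|Z-\E[Z]|\ge\frac12\max\{\E[Z],\tau\}$. By Chebyshev's inequality, this has probability at most
\[
\frac{44\,\E[Z]+32Cu^2}{\max\{\E[Z],\tau\}^2}\le\frac{44}\tau+\frac{32Cu^2}{\tau^2}\le\frac{2400}C .
\]
The total error probability is at most $2402/C<1/3$.

Finally, only elements that were drawn contribute to $Z$. Their counts can be found by a two-pass radix sort in base $\lceil\sqrt n\rceil$. The algorithm thus takes $O(m_1+\sqrt n)=O(m_1)$ unit-cost operations. \qed

\section{Lower Bound for $\ell_1$ Testing}\label{app:lb}

We prove a bound that holds for all sample sizes $m_1,m_2\ge1$. (A test that never looks at $q$ cannot succeed.) Write $\chi^2(P\|Q)=\sum_x(P(x)-Q(x))^2/Q(x)$. Pinsker's inequality, the additivity of the Kullback--Leibler divergence and the bound $\ln y\le y-1$ give, for $d$-fold products,
\begin{equation}\label{eq:pinsker}
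2\,\mathrm{TV}(P^{\otimes d},Q^{\otimes d})^2\le d\,\KL(P\|Q)\le d\,\chi^2(P\|Q).
\end{equation}

\begin{proposition}\label{prop:lb}
For each $\gamma\in(0,\frac12]$ there is $c_\gamma>0$ with the following property. If a test with $m_1$ draws from $p$ and $m_2$ draws from $q$ decides between $p=q$ and $\|p-q\|_1\ge\eps$ with success probability at least $\frac12+\gamma$, then
\[
m_2^2\,\eps^4\ge c_\gamma\left(n+\frac{n^2}{m_1+m_2}\right).
\]
\end{proposition}

This implies Theorem~\ref{thm:main}(ii). Either $m_2\ge m_1\ge m$, or the test uses $O(m_1)$ draws in total, in which case the proposition gives $m_2=\Omega(m)$.

\paragraph{The construction.} Set
\[
\theta=\frac\gamma{11},\qquad d=\left\lfloor\frac n4\right\rfloor,\qquad
\lambda_1=\frac{m_1}{\theta d},\qquad\lambda_2=\frac{m_2}{\theta d},\qquad
w=1+\frac1{\lambda_1+\lambda_2}.
\]
Take $d$ disjoint blocks of four elements. Independently, make each block \emph{heavy}, with weight $w$, with probability $\theta/w$, and otherwise \emph{light}, with weight $1$. In each light block, mark an independent uniformly random element. Let $W\ge d$ be the total weight.

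A draw from $p$ picks a block with probability proportional to its weight, and returns a uniform element of that block. Under hypothesis $0$, we set $q=p$. Under hypothesis $1$, a draw from $q$ is generated like a draw from $p$, except that in a light block the result is replaced by the marked element with probability $\eps$.

Take $\Pois(\lambda_1W)$ draws from $p$ and $\Pois(\lambda_2W)$ draws from $q$. For each block, record the vector $x$ of its eight counts, four from each sample, and let $|x|$ be their sum. Given the weights and marks, all counts are independent Poisson variables. The factor $W$ cancels from their means, so each mean depends only on the weight and mark of its own block. Averaging over weights and marks, the $d$ vectors are therefore i.i.d.\ under hypothesis $h\in\{0,1\}$, with law
\[
P_h=\frac\theta w\,H+\left(1-\frac\theta w\right)L_h .
\]
Here $H$ is the law for a heavy block, which does not depend on $h$, and $L_h$ is the law for a light block.

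\begin{lemma}\label{lem:chi}
Let $\beta=\lambda_2\eps^2$. If $\beta\le1/3$, then $\chi^2(P_1\|P_0)\le\dfrac{3e\beta^2}{\theta w}$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_4$ be the entries of $x$ that count draws from $q$. For a mark $z\in[4]$, put $\phi_z(j)=4\cdot\mathbf 1\{j=z\}-1$. In a light block, the mark multiplies the mean $\lambda_2/4$ of $y_j$ by $1+\eps\phi_z(j)$, and leaves the sum of the means unchanged. Making an unmarked block heavy multiplies all eight means by $w$. Thus
\[
\frac{L_1(x)}{L_0(x)}=\E_z\prod_{j=1}^4\bigl(1+\eps\phi_z(j)\bigr)^{y_j},
\qquad
\frac{H(x)}{L_0(x)}=w^{|x|}e^{-(w-1)(\lambda_1+\lambda_2)}=\frac{w^{|x|}}e .
\]
If $|x|\le1$, the first formula gives $L_1(x)=L_0(x)$, because $\E_z\phi_z(j)=0$. If $|x|\ge2$, the second gives $P_0(x)\ge\frac\theta wH(x)\ge\frac{\theta w}eL_0(x)$. Therefore
\[
\chi^2(P_1\|P_0)\le\sum_{|x|\ge2}\frac{(L_1(x)-L_0(x))^2}{P_0(x)}\le\frac e{\theta w}\,\chi^2(L_1\|L_0).
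\]

To compute the right side, square the formula for $L_1/L_0$ using independent marks $z,z'$, and average over $L_0$, under which $\E[r^{y_j}]=e^{\lambda_2(r-1)/4}$. Since $\sum_j\phi_z(j)=0$ and $\frac14\sum_j\phi_z(j)\phi_{z'}(j)=\phi_z(z')$, we obtain
\[
1+\chi^2(L_1\|L_0)=\E_{z,z'}\,e^{\beta\phi_z(z')}=\tfrac14e^{3\beta}+\tfrac34e^{-\beta}\le1+3\beta^2 .
\]
The last step uses $e^y\le1+y+y^2$ for $|y|\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
The heavy blocks have expected total weight $\theta d$, and $W\ge d$. By Markov's inequality, the light blocks carry at least $2/3$ of the mass, except with probability $3\theta$. When they do, hypothesis $1$ gives $\|p-q\|_1\ge\frac23\cdot\frac32\eps=\eps$.

Given the counts, list each of the two samples in uniformly random order, and run the test on the first $m_1$ and $m_2$ entries. Reject if either list is too short. Conditioned on $p$, $q$ and the two lengths, the entries are independent draws from $p$ and from $q$. Given $W$, the length of list $j$ is Poisson with mean at least $m_j/\theta$, so by Chebyshev's inequality the list is too short with probability at most $4\theta$.

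This procedure accepts with probability at least $\frac12+\gamma-8\theta$ under hypothesis $0$, and at most $\frac12-\gamma+3\theta$ under hypothesis $1$. Hence $\mathrm{TV}(P_1^{\otimes d},P_0^{\otimes d})\ge2\gamma-11\theta=\gamma$. If $\beta\le1/3$, then~\eqref{eq:pinsker} and Lemma~\ref{lem:chi} give
\[
\beta^2\ge\frac{2\gamma^2\theta}{3e}\cdot\frac wd .
\]
This also holds if $\beta>1/3$, since $w\le2d$ makes the right side smaller than $1/9$. Multiplying by $\theta^2d^2$ and substituting the value of $w$ yields
\[
m_2^2\,\eps^4\ge\frac{2\gamma^2\theta^3}{3e}\left(d+\frac{\theta d^2}{m_1+m_2}\right).
\]
Since $d\ge n/8$, the proposition follows.
\end{proof}

\paragraph{Remark on $\eps>1$.} The convention $\eps\le1$ is implicit in the lower bound construction of~\cite{BV}, and relaxing it here affects only constants. In the upper bound, $1<\eps\le2$ replaces $u\ge1$ by $u\ge1/4$. In the lower bound, for $1<\eps\le2-\kappa$ with $\kappa>0$ fixed, use blocks of size $\lceil4/\kappa\rceil\le n$, let $q$ always return the marked element of a light block, and take $\theta$ small enough that the heavy mass exceeds $\kappa/4$ with probability at most $3\gamma/11$. At $\eps=2$ the lower bound is false, since it then suffices to check whether one draw from $q$ occurs among $2n$ draws from $p$.

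\end{document}
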